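\documentclass[11pt]{article}
\usepackage{latexsym,amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\LProj}{\bar{\mathbf{P}}}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\ep}{\hbox{ }\hfill$\Box$\medskip}

\begin{document}

\title{A Short Proof of the Optimality Conditions for Sparse Bilinear Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Huang and Zhao arranged the first-order optimality conditions for the sparse bilinear least squares problem in a diagram of implications. We give a short, self-contained proof of their result, with one necessary correction. Near each of its points the feasible set is a translate of a union of coordinate subspaces. Consequently, Bouligand, Clarke and M-stationarity say that the gradient vanishes on one of three nested index sets, and the implications follow. The correction concerns the implication from M-stationarity to Clarke stationarity, which is false as stated. We determine exactly the points at which it is valid. All other implications are proved without restriction, and L-like stationarity of optimal solutions is obtained under fewer hypotheses.
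\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Bilinear least squares, sparsity, stationary point, union of subspaces, Clarke tangent cone, like-projection
\vspace{3mm}

\noindent{\bf AMS subject classifications:}\hspace{2mm} 90C26, 90C30, 90C46
\end{abstract}

\section{Introduction}

A bound on the number $\|x\|_0$ of nonzero entries of a vector defines a nonconvex set, and on such a set the usual notions of stationarity no longer agree. For a smooth function $h$ and the model
\begin{equation}\label{one-block}
\min\{h(x):\ \|x\|_0\le s\},
\end{equation}
their relations are well understood. Beck and Eldar \cite{BE} compared basic feasibility, $L$-stationarity and coordinate-wise (CW) minimality. Pan, Xiu and Zhou \cite{PXZ} treated the N-type and T-type conditions attached to the Bouligand and Clarke cones. Burdakov, Kanzow and Schwartz \cite{BKS} obtained M-stationarity from a complementarity reformulation, and its link with the Clarke conditions is discussed in \cite{KRS}. The sparse set was analyzed as a union of subspaces by Bauschke et al.\ \cite{BLPW}, and Xiao and Ye \cite{XY} computed the cones of general finite unions of subspaces.

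Deng, Huang and Zhao \cite{DHZ} carried these notions over to a model with two blocks of variables, motivated by blind deconvolution and matrix sensing. Take a tensor $\mathscr{A}=(a_{ijk})\in\R^{l\times m\times n}$, a vector $b\in\R^l$ and integers $1\le s<m$, $1\le t<n$, and write $(\mathscr{A}xy)_i=\sum_{j,k}a_{ijk}x_jy_k$. The model is
\begin{equation}\label{model}
\begin{array}{cl}
\min & f(x,y)=\frac12\|\mathscr{A}xy-b\|^2\\[1mm]
\mbox{s.t.} & x\ne0\ \mbox{and its first nonzero entry equals}\ 1,\\
& \|x\|_0\le s,\ \|y\|_0\le t.
\end{array}
\end{equation}
Their main result \cite[Theorem 3.21]{DHZ} is the diagram
\begin{equation}\label{claimed}
\begin{array}{ccccccc}
&&{\rm CW}&&&&\\
&&\Downarrow&&&&\\
L&\Longrightarrow&{\rm N^B}&\Longrightarrow&{\rm N^C}&\Longleftrightarrow&{\rm M}\\
&&\Updownarrow&&\Updownarrow&&\\
&&{\rm T^B}&\Longrightarrow&{\rm T^C}&&
\end{array}
\end{equation}
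together with the necessity of these conditions for optimality. (The definitions are recalled in Section \ref{sect3}.) Their proof is the only one we know. It uses two product rules for cones, two formulas from \cite{PXZ} and four further cone computations. In addition, five of its theorems are each split into four cases according to which sparsity bounds are active.

The contributions of the present paper are the following.
\begin{itemize}
\item All the cones are obtained from one local description of the feasible set (Lemma \ref{cones}). Each implication then takes a few lines. The four-case analyses disappear, and no external result is needed.
\item The arrow ${\rm M}\Rightarrow{\rm N^C}$ in (\ref{claimed}) is false in general (Example \ref{counter}), so the diagram cannot be proved as printed. We prove this arrow at exactly those points where it holds for all $\mathscr{A}$ and $b$, and all the other arrows at every feasible point (Theorem \ref{main}).
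\item The like-projection of \cite{DHZ} is not computed in the proof of the diagram. To show that optimal solutions are $L$-like stationary, we remove the normalization by rescaling. This gives \cite[Theorems 3.15 and 3.16]{DHZ} simultaneously, without their assumption on the gradient.
\end{itemize}
The tools are not new. The union-of-subspaces viewpoint is that of \cite{BLPW,XY}, and the arguments with coordinate lines and a quadratic upper bound are those used for (\ref{one-block}) in \cite{BE}. What we add is the reduction of (\ref{model}) to these tools, and the correction.

Section \ref{sect2} fixes the notation. Section \ref{sect3} treats the stationarity notions in turn and ends with the main theorem. Section \ref{sect4} concludes.

\section{Preliminaries}\label{sect2}

Vectors $w=(w^1,w^2)\in\R^m\times\R^n$ are indexed by the two \emph{blocks} $I_1:=\{1,\ldots,m\}$ and $I_2:=\{m+1,\ldots,m+n\}$. The coordinate vectors are $e_i$, and $\R^\Lambda:={\rm span}\{e_i:i\in\Lambda\}$. We write $M_s(|x|)$ for the $s$-th largest of the numbers $|x_i|$, and $\Proj_X(w)$ for the set of points of $X$ nearest to $w$ in the Euclidean norm. Put
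\[
S_1:=\{x\in\R^m:\|x\|_0\le s\},\quad S_2:=\{y\in\R^n:\|y\|_0\le t\},\quad S:=S_1\times S_2.
\]
Let $E$ be the set of all $(x,y)$ such that $x\neq0$ and the first nonzero entry of $x$ is $1$. The feasible set of (\ref{model}) is $F:=S\cap E$.

Stationarity is always considered at a feasible point. We fix $z=(x,y)\in F$ and set
\[
g:=\nabla f(z),\qquad \Gamma:=\supp(z),\qquad \gamma:=\min\Gamma,
\]
so that $\gamma\in I_1$ and $z_\gamma=1$. The block $I_1$ is called \emph{full} if $\|x\|_0=s$, and $I_2$ is called full if $\|y\|_0=t$.

\begin{definition}
Let $z\in X\subseteq\R^{m+n}$. The Bouligand tangent cone $T^B_X(z)$ consists of the limits of sequences $\lambda_k(z^k-z)$ with $\lambda_k\ge0$ and $z^k\to z$ in $X$. The Clarke tangent cone $T^C_X(z)$ consists of the vectors $d$ with the following property: whenever $z^k\to z$ in $X$ and $0\le\lambda_k\to0$, there are $d^k\to d$ with $z^k+\lambda_kd^k\in X$ for all $k$. For $\#\in\{B,C\}$, the normal cone is
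\[
N^\#_X(z):=\{v:\ \langle v,d\rangle\le0\ \text{for all}\ d\in T^\#_X(z)\}.
\]
\end{definition}

\section{First-order optimality conditions}\label{sect3}

\subsection{N-type and T-type stationary points}

\begin{definition}
For $\#\in\{B,C\}$, the point $z$ is ${\rm N}^\#$-stationary if $-g\in N^\#_F(z)$. It is ${\rm T}^\#$-stationary if $d=0$ minimizes $\|g+d\|$ over $T^\#_F(z)$.
\end{definition}

Put $J^M:=\Gamma\setminus\{\gamma\}$, and call an index set $\Lambda$ \emph{admissible} if
\[
J^M\subseteq\Lambda\subseteq\{\gamma+1,\ldots,m+n\},\qquad |\Lambda\cap I_1|\le s-1,\qquad |\Lambda\cap I_2|\le t.
\]
Let $J^B$ be the union and $J^C$ the intersection of the admissible sets that are maximal under inclusion. Then
\begin{equation}\label{nested}
J^M\subseteq J^C\subseteq J^B.
\end{equation}
A maximal admissible set contains $\min\{s-1,m-\gamma\}$ of the $m-\gamma$ indices $\gamma+1,\ldots,m$, and $t$ of the $n>t$ indices in $I_2$. Apart from containing $J^M$, it can be chosen freely. Hence
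\begin{align}
J^B&=J^M\cup\{i>\gamma:\ \text{the block of $i$ is not full}\},\label{JB}\\
J^C&=\begin{cases}J^M&\text{if }\gamma\le m-s,\\ J^M\cup\{\gamma+1,\ldots,m\}&\text{if }\gamma>m-s.\end{cases}\label{JC}
\end{align}

The next lemma contains all the geometry we need. Compare \cite[Proposition 2.1]{XY} for the cones of a union of subspaces. The Clarke part uses the familiar fact, reproved here, that the Clarke tangents at the apex of a closed cone translate the cone into itself.

\begin{lemma}\label{cones}
Let $D$ be the union of the subspaces $\R^\Lambda$ over the maximal admissible sets $\Lambda$. Then $z+D\subseteq F$, $T^B_F(z)=D$ and $T^C_F(z)=\R^{J^C}$. For $\#\in\{B,C\}$,
\[
N^\#_F(z)=\{v:\ v_i=0\ \text{for}\ i\in J^\#\},\qquad N^\#_E(z)=\{v:\ v_i=0\ \text{for}\ i>\gamma\}.
\]
\end{lemma}

\pf Admissibility gives $z+D\subseteq F$. Conversely, let $z'\in F$ satisfy $\|z'-z\|_\infty<\min_{i\in\Gamma}|z_i|$, a number that is at most $1$. Then $\Gamma\subseteq\supp(z')$, and $|z'_i|<1$ for $i<\gamma$. The first nonzero entry of $z'$ equals $1$, so it is in position $\gamma$. Thus $\Lambda=\supp(z')\setminus\{\gamma\}$ is admissible and $z'-z\in\R^\Lambda\subseteq D$. Therefore
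\begin{equation}\label{local}
F\ \text{and}\ z+D\ \text{coincide near}\ z.
\end{equation}
Since $D$ is a closed cone, $T^B_F(z)=D$.

If $d\in\R^{J^C}$, then $D+\R d\subseteq D$. By (\ref{local}), the definition of $T^C_F(z)$ is met with $d^k=d$ for large $k$ and $d^k=0$ otherwise. Conversely, let $d\in T^C_F(z)$ and let $\Lambda$ be maximal admissible. Define $u\in\R^\Lambda$ by $u_i=1-d_i$ for $i\in\Lambda$. The choice $z^k=z+u/k$, $\lambda_k=1/k$ gives $d^k\to d$ with $z+(u+d^k)/k\in F$. By (\ref{local}), $u+d^k\in D$ for large $k$, so $u+d\in D$. But $\supp(u+d)=\Lambda\cup\supp(d)$, and maximality forces $\supp(d)\subseteq\Lambda$. Hence $T^C_F(z)=\R^{J^C}$.

The polar of a union of subspaces is the orthogonal complement of their sum, which gives $N^\#_F(z)$. Finally, this proof has not used $s<m$ or $t<n$. For $s=m$ and $t=n$ the set $F$ becomes $E$, and the only maximal admissible set is $\{\gamma+1,\ldots,m+n\}$. This gives $N^\#_E(z)$. \ep

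\begin{theorem}\label{NT}
For $\#\in\{B,C\}$, each of ${\rm N}^\#$-stationarity and ${\rm T}^\#$-stationarity of $z$ is equivalent to $g_i=0$ for all $i\in J^\#$.
\end{theorem}

\pf For ${\rm N}^\#$-stationarity this is Lemma \ref{cones}. Now consider
\[
\|g+d\|^2-\|g\|^2=2\langle g,d\rangle+\|d\|^2,\qquad d\in T^\#_F(z).
\]
If $-g\in N^\#_F(z)$, this is positive for $d\neq0$, so $0$ is a minimizer, and indeed the only one. If $0$ is a minimizer, replace $d$ by $\tau d$, divide by $\tau$ and let $\tau\downarrow0$ to get $\langle g,d\rangle\ge0$. \ep

\subsection{Coordinate-wise minimum}

\begin{definition}\label{def-cw}
The point $z$ is a CW minimum if the following holds for $r=1,2$ and all $\tau\in\R$:
\begin{itemize}
\item[(i)] if $I_r$ is not full, then $f(z)\le f(z+\tau e_i)$ for all $i\in I_r$ with $i>\gamma$;
\item[(ii)] if $I_r$ is full, then $f(z)\le f(z-z_ie_i+\tau e_j)$ for all $i\in J^M\cap I_r$ and all $j\in I_r$ with $j>\gamma$.
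\end{itemize}
\end{definition}

\begin{remark}
In \cite[Definition 3.3]{DHZ}, condition (ii) is printed as an equality between $f(z)$ and the minimum over $\tau$. We use the inequality of \cite[Definition 2.4]{BE}, because optimal solutions need not satisfy the equality: take $f=\frac12(x_1y_1-1)^2$, $s=t=1$ and $x=y=(1,0)$. The equality implies the inequality, so the arrow ${\rm CW}\Rightarrow{\rm N^B}$ below covers both readings.
\end{remark}

\begin{theorem}\label{CW}
Optimal solutions of (\ref{model}) are CW minima, and CW minima are ${\rm N^B}$-stationary.
\end{theorem}

\pf All comparison points in Definition \ref{def-cw} are feasible, which proves the first claim. By (\ref{JB}), and by taking $j=i$ in (ii), a CW minimum $z$ minimizes $f$ on the line $z+\R e_i$ for each $i\in J^B$. So $g_i=0$ for these $i$, and Theorem \ref{NT} applies. \ep

\subsection{$L$-like stationary point}

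For $w\in\R^{m+n}$ and $u\in F$, let $c:=w_k$, where $k$ is the first index in $\supp(u^1)\cap\supp(w^1)$, and let $c:=1$ if there is no such index. The \emph{like-projection} of \cite{DHZ} is
\[
\LProj_F(w):=\arg\min_{u\in F}\|\psi_w(u)-w\|,\qquad\text{where}\quad\psi_w(u):=(cu^1,u^2/c).
\]
When $w^1\ne0$ and the two supports are disjoint, $\psi_w(u)$ is left undefined in \cite{DHZ}. The proof of Lemma \ref{like} shows that such a $u$ is never a minimizer, so our convention amounts to omitting it.

\begin{definition}
Let $L>0$. The point $z$ is $L$-stationary if $z\in\Proj_F(z-g/L)$. It is $L$-like stationary if $z\in\LProj_F(z-g/L)$ and $g_\gamma=0$.
\end{definition}

The entry $L$ of (\ref{claimed}) may be read as either notion.

\begin{theorem}\label{LtoB}
If $z$ is $L$-stationary or $L$-like stationary, then it is ${\rm N^B}$-stationary.
\end{theorem}

\pf Let $w=z-g/L$ and $i\in J^B$. The line $z+\R e_i$ lies in $z+D\subseteq F$. In the $L$-like case $w_\gamma=1$, so $\psi_w$ is the identity on this line. In both cases, therefore, $\tau=0$ minimizes $\|z+\tau e_i-w\|=\|g/L+\tau e_i\|$. Hence $g_i=0$. \ep

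The rest of this subsection is not needed for the diagram. It shows that optimal solutions are $L$-like stationary.

The distance from $v\in\R^m$ to a coordinate subspace is the norm of the discarded entries. So the points of $\Proj_{S_1}(v)$ are obtained by keeping $s$ entries of largest modulus. In other words, for $p\in S_1$,
\begin{equation}\label{threshold}
p\in\Proj_{S_1}(v)\iff
\begin{cases}v_i=p_i&\text{for }i\in\supp(p),\\ |v_i|\le M_s(|p|)&\text{for }i\notin\supp(p).\end{cases}
\end{equation}
Such a $p$ is the only nearest point if each of these inequalities is strict or has $v_i=0$. The same holds for $S_2$, and $\Proj_S(w)=\Proj_{S_1}(w^1)\times\Proj_{S_2}(w^2)$.

For $p\in S$ with $p^1\neq0$, let $a$ be the first nonzero entry of $p^1$ and put
\[
\nu(p):=(p^1/a,\ ap^2)\in F.
\]
This rescaling preserves supports and the value of $f$. The next lemma is a compact form of the formula in \cite[Lemma 3.6]{DHZ}.

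\begin{lemma}\label{like}
If $w^1\ne0$, then $\LProj_F(w)=\nu(\Proj_S(w))$.
\end{lemma}

\pf For $u\in F$ we have $\psi_w(u)\in S$ and $\nu(\psi_w(u))=u$. If $p\in\Proj_S(w)$, then by (\ref{threshold}) $p^1\neq0$ and $p$ agrees with $w$ on $\supp(p)$, so $\psi_w(\nu(p))=p$. Thus $\Proj_S(w)\subseteq\psi_w(F)\subseteq S$. It follows that $u\in\LProj_F(w)$ exactly when $\psi_w(u)\in\Proj_S(w)$, that is, when $u\in\nu(\Proj_S(w))$. \ep

Let $A$ and $B$ be the matrices of the linear maps $x'\mapsto\mathscr{A}x'y$ and $y'\mapsto\mathscr{A}xy'$.

\begin{theorem}\label{Lnec}
(i) The point $z$ is $L$-like stationary if and only if
\begin{equation}\label{LSP}
g_i=0\ \text{on}\ \Gamma,\quad |g_i|\le LM_s(|x|)\ \text{on}\ I_1\setminus\Gamma,\quad |g_i|\le LM_t(|y|)\ \text{on}\ I_2\setminus\Gamma.
\end{equation}
In that case $z$ is also $L$-stationary.

(ii) Let $z$ be optimal for (\ref{model}). Then, with $0/0:=0$,
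\[
L_1:=\max_{i\in I_1\setminus\Gamma}\frac{|g_i|}{M_s(|x|)}\le\lambda_{\max}(A^\top A),\qquad
L_2:=\max_{i\in I_2\setminus\Gamma}\frac{|g_i|}{M_t(|y|)}\le\lambda_{\max}(B^\top B).
\]
The point $z$ is $L$-like stationary for every positive $L\ge\max\{L_1,L_2\}$, and $\LProj_F(z-g/L)=\{z\}$ for every $L>\max\{L_1,L_2\}$.
\end{theorem}

\pf Write $w=z-g/L$.

(i) By (\ref{threshold}), condition (\ref{LSP}) says that $z\in\Proj_S(w)$. This implies $z\in\Proj_F(w)$, since $z\in F\subseteq S$. Both (\ref{LSP}) and $L$-like stationarity include $g_\gamma=0$, so we may assume $w_\gamma=1$ and apply Lemma \ref{like}. If $z\in\Proj_S(w)$, then $z=\nu(z)\in\LProj_F(w)$. If $z=\nu(p)$ with $p\in\Proj_S(w)$, then $\supp(p)=\Gamma$ and $p_\gamma=w_\gamma=1$, so $z=p\in\Proj_S(w)$.

(ii) The point $z$ minimizes $f$ on all of $S$. Indeed, for $p\in S$ we have $f(p)=f(\nu(p))$ if $p^1\ne0$, and $f(p)=f(x,0)$ otherwise, and both $\nu(p)$ and $(x,0)$ are feasible. We now argue as in \cite[Theorem 2.2]{BE}. If $L>\lambda_{\max}(A^\top A)$ and $x+d\in S_1$, then
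\begin{align*}
0\le f(x+d,y)-f(x,y)&=\langle g^1,d\rangle+\tfrac12\|Ad\|^2\\
&\le\langle g^1,d\rangle+\tfrac L2\|d\|^2=\tfrac L2\left(\|x+d-w^1\|^2-\|x-w^1\|^2\right).
\end{align*}
So $x\in\Proj_{S_1}(w^1)$ for all such $L$. By (\ref{threshold}), $g_i=0$ on $\Gamma\cap I_1$ and $|g_i|\le\lambda_{\max}(A^\top A)M_s(|x|)$ on $I_1\setminus\Gamma$. The same argument applies to $y$ and $B$. This proves the bounds on $L_1$ and $L_2$, and it gives (\ref{LSP}) for $L\ge\max\{L_1,L_2\}$. For $L>\max\{L_1,L_2\}$, the uniqueness criterion after (\ref{threshold}) gives $\Proj_S(w)=\{z\}$, and Lemma \ref{like} gives $\LProj_F(w)=\{z\}$. \ep

Theorems 3.15 and 3.16 of \cite{DHZ} assume $g_\gamma=0$, together with $L>\max\{\lambda_{\max}(A^\top A),L_2\}$ and $L>\max\{L_1,\lambda_{\max}(B^\top B)\}$, respectively. Both are contained in (ii).

\subsection{M-stationary point}

\begin{definition}
The point $z$ is M-stationary if $-g-\mu\in N^\#_E(z)$ for some $\mu\in\R^{m+n}$ that vanishes on $\Gamma$.
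\end{definition}

By Lemma \ref{cones}, the choice of $\#$ is irrelevant. The definition in \cite{DHZ} also asks for an auxiliary vector in $[0,1]^{m+n}$ that is orthogonal to $z$ and whose entries sum to at least $m-s$ on $I_1$ and at least $n-t$ on $I_2$. For $z\in F$, the indicator vector of the zero entries of $z$ always qualifies.

\begin{theorem}\label{M}
The point $z$ is M-stationary if and only if $g_i=0$ for all $i\in J^M$.
\end{theorem}

\pf By Lemma \ref{cones}, the inclusion says that $\mu_i=-g_i$ for all $i>\gamma$. This is compatible with $\mu=0$ on $\Gamma$ exactly when $g$ vanishes on $\Gamma\setminus\{\gamma\}$. \ep

We can now assemble the main theorem.

\begin{theorem}\label{main}
Let $z=(x,y)\in F$ and $L>0$.
\begin{itemize}
\item[(i)] The following implications hold at $z$:
\[
\begin{array}{ccccccccc}
&&&&{\rm CW}&&&&\\
&&&&\Downarrow&&&&\\
L\text{\rm-like}&\Longrightarrow&L&\Longrightarrow&{\rm N^B}&\Longrightarrow&{\rm N^C}&\Longrightarrow&{\rm M}\\
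&&&&\Updownarrow&&\Updownarrow&&\\
&&&&{\rm T^B}&\Longrightarrow&{\rm T^C}&&
\end{array}
\]
\item[(ii)] The implication ${\rm M}\Rightarrow{\rm N^C}$ also holds at $z$, unless
\begin{equation}\label{exception}
\gamma>m-s,\qquad x_i=0\ \text{for some}\ i\in\{\gamma+1,\ldots,m\},\qquad\text{and}\quad y\neq0.
\end{equation}
At every point satisfying (\ref{exception}), it fails for some $\mathscr{A}$ and $b$.
\item[(iii)] An optimal solution of (\ref{model}) satisfies every condition in the diagram. For the two conditions that involve $L$, this holds whenever $L\ge\max\{L_1,L_2\}$.
\end{itemize}
\end{theorem}

\pf (i) By Theorems \ref{NT} and \ref{M}, the Bouligand, Clarke and M conditions say that $g$ vanishes on $J^B$, $J^C$ and $J^M$, respectively. These sets are nested by (\ref{nested}). The arrows into ${\rm N^B}$ from CW and $L$ are Theorems \ref{CW} and \ref{LtoB}, and the leftmost arrow is in Theorem \ref{Lnec}(i).

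(ii) If one of the first two conditions in (\ref{exception}) fails, then $J^C=J^M$ by (\ref{JC}). If $y=0$, then $f(\cdot,y)$ is constant, so $g$ vanishes on $I_1\supseteq J^C\setminus J^M$. In either case ${\rm M}\Rightarrow{\rm N^C}$. Now let (\ref{exception}) hold, with $x_i=0$ and $y_k\ne0$. Take $a_{1ik}=b_1=1$ and all other data zero. Then $f(x',y')=\frac12(x'_iy'_k-1)^2$ and $g=-y_ke_i$. Since $i\in J^C\setminus J^M$, the point $z$ is M-stationary but not ${\rm N^C}$-stationary.

(iii) Combine Theorems \ref{CW} and \ref{Lnec}(ii) with (i). \ep

The failure in (ii) can be checked directly from the definitions.

\begin{example}\label{counter}
Let $m=3$, $n=2$, $s=2$, $t=1$ and $f=\frac12(x_3y_1-1)^2$. At $x=(0,1,0)$, $y=(1,0)$ we have $g=-e_3$, so $z$ is M-stationary with $\mu=e_3$. Near $z$, the set $F$ coincides with the plane $\{(0,1,\alpha,\beta,0):\alpha,\beta\in\R\}$. Hence $e_3\in T^C_F(z)$. As $\langle-g,e_3\rangle=1>0$, the point $z$ is not ${\rm N^C}$-stationary.
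\end{example}

\begin{remark}
The discrepancy comes from \cite[Theorems 3.6 and 3.7]{DHZ}, which assert that $T^C_F(z)=\R^{J^M}$ at every feasible point. The proof there approximates $x$ by normalized vectors that have exactly $s$ nonzero entries and vanish at a prescribed zero position of $x$. If that position lies after $\gamma$, only $m-\gamma$ positions are available, so no such vectors exist when $\gamma>m-s$.
\end{remark}

\begin{remark}
Diagram (\ref{claimed}) holds without exception if the Clarke cones are taken with respect to $S$ instead of $F$. To see this, repeat the proof of Lemma \ref{cones} with the sets $\Lambda\supseteq\Gamma$ that have at most $s$ elements in $I_1$ and at most $t$ in $I_2$. The maximal ones intersect in $\Gamma$, so both Clarke conditions become $g=0$ on $\Gamma$. By bilinearity,
\[
\langle g^1,x\rangle=\langle\mathscr{A}xy-b,\mathscr{A}xy\rangle=\langle g^2,y\rangle .
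\]
If $g$ vanishes on $J^M$, this identity reads $g_\gamma=0$. So $g=0$ on $\Gamma$ is equivalent to M-stationarity.
\end{remark}

\section{Conclusion}\label{sect4}

The first-order conditions for (\ref{model}) rest on two facts. Locally, the feasible set is a translate of a union of coordinate subspaces, which reduces the Bouligand, Clarke and M conditions to the inclusions $J^M\subseteq J^C\subseteq J^B$. Globally, the normalization can be removed by rescaling, which reduces the like-projection to hard thresholding. These facts yield the necessity of all the conditions and every implication in the diagram of \cite{DHZ}, except that M-stationarity may fail to imply Clarke stationarity at the points described by (\ref{exception}).

\end{document}
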